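# Optimal Switching of Blocking Firewalls in Cybersecurity Dynamics Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter switching aims to drive preventive and reactive cyber defense dynamics to the secure state at a prescribed speed, while spending as little time as possible in a high-cost setting. This paper studies switching of the preventive parameter $\gamma$, when the high-cost setting is a firewall that blocks push-based attacks completely. We prove that no algorithm can decide whether some switching rule meets the target speed more cheaply than a given static defense. This holds with one firewall per node on strongly connected directed networks, and with one firewall per link direction on connected undirected networks. The parameters are rational and heterogeneous, and all firewalls have the same price. The result concerns exact optimality, not approximation. By contrast, optimal switching of the reactive parameter $\beta$ reduces to a convex program.

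## 1 Introduction

Strong defenses are expensive to keep in force, so a defender would like to use them only part of the time. Preventive and reactive cyber defense dynamics [1] makes this trade-off precise at the level of a whole network. Each computer has a probability of being compromised, preventive defenses limit the attack parameters $\gamma$, and reactive defenses determine the cleaning parameters $\beta$.

Liu, Lu and Lang [2] proposed switching each $\beta_v$ between two values by an event-based rule that tracks a target convergence speed. They measure cost by the mean fraction of time spent in the high-cost setting. They ask whether better rules can save more resources at the same speed, and they propose studying the switching of $\gamma$. This paper addresses the two questions together.

### 1.1 Our Contributions

We keep the dynamics and the cost of [2], and switch each preventive parameter between its nominal value and zero. We show that **it is undecidable whether a better rule exists** (Theorem 2).

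From any probabilistic automaton of a standard type, we construct a network with heterogeneous rational parameters and a static defense that meets the target speed. If the automaton accepts no word, this defense is optimal among all switching rules, even centralized and arbitrarily fast ones. If it accepts some word, a periodic, Zeno-free schedule is both cheaper and faster. The construction works for node firewalls on directed networks and for one-way link firewalls on undirected networks.

In both settings it is also undecidable whether switching beats the best static defense, and no checkable family of certificates can recognize all optimal defenses (Corollary 1). The corresponding problem for $\beta$ is a convex program (Proposition 1).

The main tool is a description of nearly optimal trajectories. In logarithmic coordinates they consist of clusters that move at fixed speeds, split and merge, up to an error linear in a dissipation term of the cost. This lets the cost alone enforce the rules of a computation.

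### 1.2 Related Work

Static allocation of preventive and reactive resources is a geometric program for suitable cost functions [3], and optimal static link removal is NP-hard [4]. Time-varying protection has been designed by convex optimization in [5,6]. When only the diagonal of a positive linear system is switched, averaging and convexity results apply [7,8]. Proposition 1 is an instance of those ideas and is included for contrast.

For general switched linear systems, undecidability is known for growth rates of matrix products [9,10], for their max-plus analogue [11], and recently for uniform stability in continuous time [12]. Like [10], we reduce from probabilistic automata.

Those reductions choose the matrices of the modes, so that one switch changes many entries in a coordinated way. That freedom is absent here. Each firewall affects one link or one node, every combination is allowed, and more blocking always helps. Without a cost, the extremal growth rates of families with independently chosen rows are attained by a single matrix [13,14]. All coordination must therefore come from the budget.

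Computing with particles of constant speed is the idea of signal machines [15]. The two-threshold events in the proof of Lemma 4 are modeled on the trigger rule of [2].

### 1.3 Paper Outline

Section 2 states the problem. Section 3 designs and analyzes a linear network that simulates an automaton. Section 4 carries the result to the nonlinear dynamics and to node firewalls. Section 5 lists open problems.

## 2 Problem Statement

### 2.1 Review of Preventive and Reactive Defense Dynamics

Let $G=(V,E)$ be the attack-defense graph, where a *link* $(u,v)\in E$ means that $u$ can attack $v$. Let $N_v=\{u:(u,v)\in E\}$. An undirected *edge* consists of two opposite links. As in [2], pull-based attacks have been eliminated. The probability $i_v(t)$ that $v$ is compromised satisfies

$$
\frac{di_v}{dt}=-\beta_v i_v+\Big[1-\prod_{u\in N_v}\big(1-(1-\sigma_{uv}(t))\gamma_{uv}i_u\big)\Big](1-i_v), \tag{1}
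$$

where $\beta_v,\gamma_{uv}\in(0,1]$. The value $\sigma_{uv}=1$ is the high-cost setting, which blocks the link, and $\sigma_{uv}=0$ is the low-cost setting. We consider two architectures.

- **Node switching.** Each node has one firewall, and $\gamma_{uv}=\gamma_v$, $\sigma_{uv}=\sigma_v$.
- **Link switching.** Each link has its own firewall.

### 2.2 Problem Statement: Is There a Better Rule?

A *schedule* $\sigma$ assigns a measurable $\{0,1\}$-valued function of time to each firewall. A *fractional* schedule may take values in $[0,1]$, and a *static* schedule is constant. Every trigger rule generates a schedule, whatever information it uses.

We start from the worst state $i(0)=(1,\dots,1)$. The proofs apply equally to any positive initial state. Given a target speed $\iota>0$, a schedule is *admissible* if

$$
\limsup_{t\to\infty}t^{-1}\ln\|i(t)\|_1\le-\iota. \tag{2}
$$

Its *cost* $c(\sigma)$ is the upper limit, as $T\to\infty$, of the average of $\sigma$ over all firewalls and over $[0,T]$.

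**Problem (Better Rule).** Given a network with rational parameters, a rational $\iota>0$ and an admissible static schedule $\sigma^*$, is there an admissible schedule with $c(\sigma)<c(\sigma^*)$?

An *automaton* consists of a finite set $Q$, a start state $q_0$, two maps $f_1,f_2:Q\times\{0,1\}\to Q$, and a nonconstant payoff $\rho:Q\to\{-1,1\}$ with $\rho(q_0)=-1$. On the letter $\ell\in\{1,2\}$ it moves from $q$ to $f_\ell(q,j)$, where $j$ is a fresh fair bit. A word is *accepted* if the final state has positive expected payoff.

**Lemma 1** ([16]; in this form [17, Theorem 1]). *It is undecidable whether an automaton accepts some word.*

This is the emptiness problem with cutpoint $1/2$ for two stochastic matrices with entries in $\{0,\frac12,1\}$.

### 2.3 Notations

| Symbol | Meaning |
|---|---|
| $n,\ m$ | numbers of nodes and edges of the undirected graph in Section 3 |
| $a_v,\ k_v,\ w_e$ | gain of a node, quota of a node, weight of an edge |
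| $g_{uv}$ | openness of a link |
| $y_v,\ s_v$ | height of a node, and its speed in a cluster |
| $b(t),\ b^*$ | number of blocked links, and its static benchmark |
| $D$ | dissipation |
| $\Pi$ | total payoff of a simulated computation |

## 3 A Network That Simulates an Automaton

### 3.1 Clusters and a Cost Identity

In this section the graph is undirected, and we study the linear system

$$
\dot x_v=a_v\Big(\sum_{u\in N_v}w_{uv}g_{uv}(t)x_u-k_vx_v\Big), \tag{3}
$$

with $0<a_v\le1$, $w_{uv}=w_{vu}>0$ and measurable $g_{uv}(t)\in[0,1]$. For a positive solution, call $y_v=\ln x_v$ the *height* of $v$. Put

$$
b(t)=\sum_{(u,v)\in E}(1-g_{uv}(t)),\qquad b^*=m-\tfrac12\sum_vk_v .
$$

A link from a much lower node is harmless. An edge therefore needs one blocked link when its ends are far apart, while nodes at the same height can leave both links open and move together. This suggests the following definition.

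**Definition 1.** A *cluster* is a set $B$ of nodes that induces a connected subgraph. The *speed* of $v\in B$ is

$$
s_v=a_v\Big(\sum_{u\in N_v\cap B}w_{uv}-k_v\Big).
$$

A cluster is *balanced* if all its nodes have the same speed. A *configuration* is a partition of $V$ into clusters, and it is balanced if all its clusters are. Two neighbors in the same cluster, and the edge between them, are called *tied*.

For an edge $e=\{u,v\}$, write $\delta=y_u-y_v$, $g=g_{uv}$ and $g'=g_{vu}$. Its *dissipation* is

$$
\begin{aligned}
D_e&=ge^{\delta}+g'e^{-\delta}-2(g+g'-1)\\
&=gg'(2\cosh\delta-2)+g(1-g')e^{\delta}+g'(1-g)e^{-\delta}+2(1-g)(1-g')\ \ge0 .
\end{aligned} \tag{4}
$$

Let $D=\sum_eD_e$.

**Lemma 2.** *Every positive solution of (3) satisfies, almost everywhere,*

$$
2(b-b^*)=-\sum_v\frac{\dot y_v}{a_v}+\sum_ew_eD_e+2\sum_e(w_e-1)(g+g'-1). \tag{5}
$$

*Proof.* We have $\sum_v\dot y_v/a_v=\sum_ew_e(ge^\delta+g'e^{-\delta})-\sum_vk_v$ and $b=m-\sum_e(g+g'-1)$. Substitute the first line of (4). ∎

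### 3.2 Designing the Network

Fix an automaton and $0<\epsilon\le1/4$. The state distribution of the automaton will travel through five *banks* $X,Y_1,Y_2,Y_\#,Z$ along seven *arcs*. Each arc carries a map $f:Q\times\{0,1\}\to Q$:

- $X\to Y_\ell$ carries $f_\ell$, for $\ell=1,2$;
- the *reset arc* $X\to Y_\#$ carries the constant map $q_0$;
- $Y_1\to Z$, $Y_2\to Z$, $Y_\#\to Z$ and $Z\to X$ carry $(q,j)\mapsto q$.

Any two banks are joined by at most one arc.

**Mobile nodes.** Each bank has one *counter* for every $(q,j)\in Q\times\{0,1\}$. A counter is a complete bipartite graph with *slow* nodes $p_1,p_2$ of gain $1/2$ on one side and *fast* nodes $r_1,r_2,r_3$ of gain $1$ on the other.

There are also three *meters* $H_\rho$, for $\rho\in\{-1,0,1\}$. Each is a 4-cycle with gains $1$ and edge weights $1/(1+\epsilon\rho)$. All other edges of the network have weight $1$.

The nodes of the counters and meters are called *mobile*, and they have quota $1$. Each mobile node $v$ is adjacent to its own *dock* $d(v)$. It is *docked* when it is tied to $d(v)$. We use four patterns for a counter.

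| Pattern | Undocked nodes |
|---|---|
| zero | none |
| write | all five |
| hold | $p_1,p_2,r_1,r_2$ |
| read | $p_1,p_2$ |

**Modes.** A mode $\mu$ prescribes the set $U_\mu$ of undocked mobile nodes. There is one *transfer mode* for each arc, with map $f$, and each $(q,j)$. In this mode:

- counter $(q,j)$ of the source bank has the read pattern;
- counters $(f(q,j),0)$ and $(f(q,j),1)$ of the target bank have the write pattern;
- the other counters of these two banks have the hold pattern, and all remaining counters have the zero pattern;
- the nodes of $H_{\rho_\mu}$ are undocked and those of the other meters are docked, where the *payoff* $\rho_\mu$ is $\rho(q)$ on the reset arc and $0$ otherwise.

There is also one *rest mode*, with payoff $0$. In it the counters of $X$ and $Z$ have the hold pattern, $H_0$ is undocked, and everything else is docked. There are $M=14|Q|+1$ modes, and each has $|U_\mu|=k:=16|Q|+4$.

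**Ground nodes.** These are the docks, one *selector* for each mode, and $k$ *anchors*. The selector of $\mu$ is adjacent to all anchors and to the docks $d(v)$ with $v\in U_\mu$. This completes a connected graph, whose number of nodes is $n$. The remaining parameters are as follows.

| Node | Quota | Gain |
|---|---|---|
| dock | $1$ | $(4n)^{-1}$ |
| selector | $k$ | $(4n)^{-2}$ |
| anchor | $M-1$ | $\eta:=(4n)^{-3}$ |

All gains are integer multiples of $\eta$. Also $1\le k_v\le n$, $\frac45\le w_e\le\frac43$ and $|s_v|\le2n$.

**Lemma 3.**

1. *An unbalanced cluster has two nodes whose speeds differ by at least $\eta$.*
2. *A balanced cluster containing a ground node has speed $0$ or speed at most $-\eta$.*
3. *If all ground nodes have speed $0$ in a configuration, its set of undocked mobile nodes is $U_\mu$ for some mode $\mu$.*
4. *In any configuration, $2s_{p_1}+2s_{p_2}-s_{r_1}-s_{r_2}-s_{r_3}$ equals $0,1,0,-2$ for a counter with the zero, write, hold, read pattern, respectively. A meter $H$ with weight $w$ and $t_H$ tied edges satisfies*

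$$
\sum_{v\in H}s_v=2w\,t_H-\#\{\text{undocked nodes of }H\}. \tag{6}
$$

*Proof.* (1) If the cluster contains no meter edge, all its speeds are multiples of $\eta$. If it lies inside a meter, its speeds differ by multiples of that meter's weight. Otherwise some meter node is tied both to a meter neighbor and to its dock. That node has speed at least $4/5$, and the dock has speed less than $1/4$.

(2) A positive speed of a docked mobile node is at least $1/2$. A positive speed of a ground node of gain $a$ lies in $[a,na)$. These ranges are disjoint for the four kinds of nodes, and every edge at a ground node joins different kinds. A ground node alone in its cluster has negative speed. Hence the common speed is nonpositive, and it is a multiple of $\eta$.

(3) Each anchor is tied to exactly $M-1$ selectors. Any two anchors share a selector, so all anchors lie in one cluster, which contains exactly $M-1$ selectors. Each of these selectors fills its quota with anchors and is tied to no dock. The remaining selector, say that of $\mu$, is tied to no anchor and therefore to all its $k$ docks. Each dock has exactly one tied neighbor. Thus $v$ is docked exactly when $v\notin U_\mu$.

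(4) For a mobile node, $s_v/a_v$ is the weight of its tied edges inside its counter or meter, minus $1$ if it is undocked. Summing over a meter gives (6). In a counter, each internal edge cancels between the two sides. What remains is the number of undocked fast nodes minus the number of undocked slow nodes. ∎

### 3.3 Analyzing Arbitrary Schedules

**Theorem 1.** *There is an absolute integer $K$ such that, for every automaton, system (3) on the above network with $\epsilon=2^{-Kn}$ has the following properties.*

**(a)** *If no word is accepted, then for every measurable $[0,1]$-valued $g$ that has a positive solution with $\limsup t^{-1}\ln\|x(t)\|_1\le0$,*
$$\liminf_{T\to\infty}\frac1T\int_0^Tb\,dt\ge b^*.$$

**(b)** *There is a computable constant $\{0,1\}$-valued $g$ with $b=b^*$ under which all solutions grow at most polynomially.*

**(c)** *If some word is accepted, there is a periodic $\{0,1\}$-valued $g$, with finitely many switches per period, under which all solutions decay exponentially and the mean of $b$ is less than $b^*$.*

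We prove (a) here, and (b) and (c) in Section 3.4. In this subsection, $C$ and the constants in $O(\cdot)$ are at most $2^{K'n}$, for an absolute $K'$ that may increase from line to line. They do not depend on $\epsilon$, $g$ or $T$.

The next lemma replaces an arbitrary trajectory by moving clusters.

**Lemma 4.** *For a positive solution on $[0,T]$, let $\mathcal D=1+\int_0^TD\,dt$. There are a piecewise constant configuration with finitely many changes, and a function $\hat y(t)\in\mathbb R^V$ that is constant on each cluster at each time, such that:*

1. *$|\hat y_v-y_v|\le2n$;*
2. *the configuration is unbalanced for a total time at most $C\mathcal D$;*
3. *$\hat y_v(t)-\int_0^ts_v$ has total variation at most $C\mathcal D$;*
4. *$|g+g'-1-\chi_e|\le CD$ on every edge $e$, where $\chi_e$ indicates that $e$ is tied.*

*Proof.* Initially mark the edges with $|\delta|\le1$. Unmark an edge when $|\delta|$ rises to $2$, and mark it when $|\delta|$ falls to $1$. By uniform continuity there are finitely many such *events*. Take as clusters the connected components of the marked edges. Heights within a cluster differ by at most $2n$, and untied edges have $|\delta|\ge1$. Let $\hat y_v$ be the mean of $y$ over the cluster of $v$, with weights $1/a_u$. This gives (1).

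On a tied edge, formula (4) gives $D_e\ge gg'\delta^2+(1-gg')e^{-2n}$. Hence $1-gg'\le CD$ and $\delta^2\le CD$. On an untied edge $2\cosh\delta-2>1$, so

$$
|g+g'-1|=|gg'-(1-g)(1-g')|\le D_e .
$$

This proves statement (4). With the definition of $D_e$, it also gives, on every edge,

$$
|ge^\delta+g'e^{-\delta}-2\chi_e|\le CD,\qquad |ge^\delta-\chi_e|\le C(D+\sqrt D).
$$

On an untied edge, each of the nonnegative terms $ge^\delta$ and $g'e^{-\delta}$ is thus at most $CD$. Consequently, for every node $v$ and every cluster $B$,

$$
|\dot y_v-s_v|\le C(D+\sqrt D),\qquad
\Big|\sum_{u\in B}\frac{\dot y_u-s_u}{a_u}\Big|\le CD. \tag{7}
$$

Between two consecutive events of one edge, there is an interval $J$ during which $|\delta|$ stays in $[1,2]$ and crosses it. On $J$ we have $D\ge e^{-2}$, so (7) gives $|\dot\delta|\le CD$. Thus $\int_JD\ge1/C$, and there are at most $C\mathcal D$ events in all.

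Now let $J$ be an interval without events on which some cluster is unbalanced. Apply (7) to the two nodes from Lemma 3(1), whose heights stay within $2n$ of each other:

$$
\eta|J|\le4n+C\int_J(D+\sqrt D)\le4n+\frac\eta2|J|+C\int_JD .
$$

Summing over the intervals between events proves (2).

Finally, $\hat y_v$ jumps by at most $4n$ at an event. By the second estimate in (7), $|\dot{\hat y}_v-s_v|$ is at most $CD$ at balanced times and at most $C(1+D)$ at other times. This proves (3). ∎

*Proof of Theorem 1(a).* Fix $T$, apply Lemma 4, and put

$$
\mathcal E=\mathcal D+\|y(0)\|_1+\|y(T)\|_1 .
$$

By Lemma 4(1,3), every node satisfies

$$
\Big|\int_0^Ts_v\,dt\Big|\le C\mathcal E. \tag{8}
$$

**Step one: the trajectory follows the modes.** At balanced times, a ground node has speed $0$ or speed at most $-\eta$. By (8) and Lemma 4(2), all ground nodes therefore have speed $0$ outside a set of intervals of total length at most $C\mathcal E$. By Lemma 3(3), each remaining interval between events has a mode.

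Call the intervals with a transfer mode *moves*. List them in time order, with lengths $\tau_l$ and payoffs $\rho_l$, and put $\Pi=\sum_l\rho_l\tau_l$.

For $\rho=\pm1$, let $T_\rho$ be the total length of the moves with payoff $\rho$. By (6) and (8), the meter $H=H_\rho$ satisfies $2w\int t_H=4T_\rho+O(\mathcal E)$. We have $(w-1)/w=-\epsilon\rho$ and $|w-1|\le2\epsilon$. By Lemma 4(4), the last sum in (5), with its factor $2$, integrates to $-4\epsilon\Pi+O(\epsilon\mathcal E)$. Therefore

$$
2\int_0^T(b-b^*)\ge\sum_v\frac{y_v(0)-y_v(T)}{a_v}+\frac12\int_0^TD-4\epsilon\Pi-C\epsilon\mathcal E. \tag{9}
$$

Steps two to four show that $\Pi\le C\mathcal E$.

**Step two: what is written must be read.** Define the *value* of a counter by

$$
z=2\sum_{v\text{ slow}}(\hat y_v-\hat y_{d(v)})-\sum_{v\text{ fast}}(\hat y_v-\hat y_{d(v)}).
$$

It is exactly $0$ in the zero pattern, and it is $O(\mathcal E)$ at times $0$ and $T$. By Lemma 3(4), Lemma 4(3) and Step one, $z$ grows at rate $1$ during moves that write it, falls at rate $2$ during moves that read it, and is otherwise constant, up to an error of total variation $C\mathcal E$.

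A *session* of a bank is a maximal run of consecutive moves whose arcs involve that bank. For a session $S$, let $\Delta_S(q,j)$ be the time it spends writing counter $(q,j)$ of its bank, minus twice the time it spends reading that counter.

The bank has value zero during the move just before $S$ and the move just after $S$. Where no such move exists, use time $0$ or $T$. Choosing one reference time in each move, the resulting time intervals for the sessions of one bank have disjoint interiors. Hence

$$
\mathcal R:=\sum_S\|\Delta_S\|_1\le C\mathcal E. \tag{10}
$$

**Step three: each session has essentially one successor.** Every move belongs to exactly two sessions, its source and its target. Call two sessions *partners* if they share a move. All moves shared by two partners use the same arc.

The partner graph has no cycle. In a cycle, the session that ends first would share its last move with both of its neighbors, and that move would belong to three sessions.

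A session that only reads, or only writes, has total length $\|\Delta_S\|_1/2$. Suppose we *discard* the moves of any collection of such sessions, by setting their lengths to zero in $\Pi$ and in every $\Delta_S$. This changes $\Pi$ by at most $\mathcal R/2$ and at most triples $\mathcal R$. We do it twice, keeping the sessions themselves fixed.

First discard the moves of all sessions with only one partner. A partner of $S$ that contains neither the first nor the last move of $S$ lies inside $S$, and so has no other partner. Each session now shares surviving moves with at most two partners.

A session that is the source for two such partners has no surviving write. Discard the moves of these sessions too. Now (10) still holds, $\Pi$ has changed by $O(\mathcal E)$, and the surviving reads of each session go to at most one partner, its *successor*.

**Step four: the payoff is small.** We define functions $\phi_S$ on $Q\times\{0,1\}$, and write $\bar\phi_S(q)=\frac12(\phi_S(q,0)+\phi_S(q,1))$. Put

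$$
\phi_S(q,j)=\begin{cases}
0&\text{if $S$ has no successor},\\
\rho(q)&\text{if its successor is reached by the reset arc},\\
\bar\phi_{S'}(f(q,j))&\text{if its successor $S'$ is reached by another arc, with map $f$}.
\end{cases}
$$

The recursion terminates because there is no cycle. By induction, either $\bar\phi_S=0$, or $\bar\phi_S(q)$ is the expected payoff of one fixed word read from $q$. Thus $|\phi_S|\le1$. Since no word is accepted, $\bar\phi_S(q_0)\le0$.

A surviving move from $S$ to $S'$ that reads $(q,j)$ contributes

$$
2\tau_l\big(\bar\phi_{S'}(f(q,j))-\phi_S(q,j)\big)
$$

to $\sum_S\langle\phi_S,\Delta_S\rangle$. This is at most $-2\tau_l\rho(q)$ on the reset arc, and it is zero on every other arc. Hence $2\Pi\le\mathcal R$ for the surviving moves. For the original moves we obtain $\Pi\le C\mathcal E$.

**Step five: choosing $\epsilon$.** The last two terms of (9) are together at least $-C\epsilon\mathcal E$. Choose $K$ so that $\epsilon\le1/4$ and $C\epsilon\le1/2$. The integral of $D$ then cancels, leaving

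$$
2\int_0^T(b-b^*)\ge-A-\sum_v\Big(\frac{y_v(T)}{a_v}+\frac{|y_v(T)|}2\Big),
$$

where $A$ does not depend on $T$. Since $a_v\le1$, each summand is nonpositive when $y_v(T)\le0$. By hypothesis $\max(y_v(T),0)=o(T)$. Dividing by $T$ proves (a). ∎

### 3.4 Translating an Accepted Word to a Schedule

A *closed motion* is a continuous $h:[0,L]\to\mathbb R^V$ with $h(0)=h(L)$, together with a division of $[0,L]$ into finitely many pieces. Each piece has a balanced configuration, on whose clusters $h$ is constant at each time, and $\dot h_v=s_v$. Different clusters may have the same height.

**Lemma 5.** *Suppose that a closed motion has on average fewer than $b^*$ untied edges. Then there is a periodic $g$ as in Theorem 1(c).*

*Proof.* Subdivide the pieces so that, on each piece, the clusters can be given fixed ranks $0,1,2,\dots$ in nondecreasing order of height. Block the links from a higher to a lower rank, and open all others. This blocks exactly one link of each untied edge.

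Stretch time by a factor $\Lambda$. For a nonnegative solution, put $\xi_v(t)=x_v(t)e^{-\Lambda h_v(t/\Lambda)}$. If $v$ lies in the cluster $B$, then

$$
\dot\xi_v\le a_v\sum_{u\in N_v\cap B}w_{uv}(\xi_u-\xi_v)+a_v\sum_{u\in N_v\text{ of lower rank}}w_{uv}\xi_u .
$$

On a piece starting at $t_0$, comparison for this cooperative system gives

$$
\xi_v(t)\le\big(1+2n(t-t_0)\big)^{\operatorname{rank}(B)}\max_u\xi_u(t_0), \tag{11}
$$

because the right side is a supersolution. Over the whole motion, the norm $\max_v|x_v|e^{-\Lambda h_v(0)}$ therefore grows by at most a polynomial in $\Lambda$.

Now block all links for a further time $\sqrt\Lambda$. This multiplies the norm by at most $e^{-\eta\sqrt\Lambda}$. For large $\Lambda$, the combined map is a strict contraction and the mean of $b$ is still below $b^*$. Repeat periodically. ∎

For a mode $\mu$, use the following clusters at height $0$:

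- all anchors, together with all selectors except that of $\mu$;
- the selector of $\mu$, together with its docks;
- each pair $\{v,d(v)\}$ with $v\notin U_\mu$.

They all have speed $0$. It remains to arrange the nodes of $U_\mu$.

*Proof of Theorem 1(b).* Take the rest mode. Form the pairs $\{p_1,r_1\}$ and $\{p_2,r_2\}$ in each counter with the hold pattern, and split $H_0$ into two adjacent pairs. All speeds vanish and all tied edges have weight $1$. So there are $\frac12\sum_vk_v$ tied edges and $b^*$ untied ones. Rank the clusters arbitrarily and block links as in Lemma 5. Estimate (11) with $h=0$ gives polynomial growth. ∎

*Proof of Theorem 1(c).* Take an accepted word. For each of its letters $\ell$, traverse $X\to Y_\ell\to Z\to X$. Then traverse $X\to Y_\#\to Z\to X$, and repeat this closed walk periodically.

Attach a distribution $\pi$ on $Q$ to each visited bank, starting from the point mass at $q_0$. Along an arc with map $f$, it becomes

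$$
\pi'(q')=\sum_{f(q,j)=q'}\pi(q)/2 .
$$

The reset arc makes this sequence periodic.

On each arc, run the transfer mode of $(q,j)$ for time $\pi(q)/2$, grouping the modes by the value of $f(q,j)$. Each counter $(q,j)$ of a visited bank is then written in one interval of length $\tau=\pi(q)$. During the next arc it is read in one interval $[t_1,t_1+\tau/2]$. For $\tau>0$, move its nodes as follows.

1. For the first half of the write interval, the five nodes form one cluster. It is balanced with speed $1$, and it rises from height $0$ to height $\tau/2$.
2. It splits into $\{p_1,r_1\}$ and $\{p_2,r_2\}$, of speed $0$, and $\{r_3\}$, of speed $-1$. The node $r_3$ docks exactly when the write interval ends.
3. At time $t_1-\tau/2$, which is not earlier than that split, both pairs break into single nodes. The fast nodes fall at speed $1$ and dock at time $t_1$. The slow nodes fall at speed $1/2$ and reach height $0$ at time $t_1+\tau/2$.

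The counter shows the write, hold and read patterns at the prescribed times. At all other times its nodes stay at height $0$, paired as in (b) whenever the mode prescribes the hold pattern.

During a mode of length $\tau$, the undocked meter rises as one cluster at speed $2w-1$ for time $\tau/(2w)$. Its nodes then fall separately at speed $1$, and return to height $0$ exactly when the mode ends.

This is a closed motion, say of length $L$. Its total payoff $\Pi=T_1-T_{-1}$ is the expected payoff of the word, so $\Pi>0$. Since $\int s_v=0$ for every node,

$$
\int_0^L\sum_{e\text{ tied}}w_e\,dt=\frac L2\sum_vk_v,
$$

and (6) gives $2w\int t_H=4T_\rho$ for $H=H_{\pm1}$. The integral of the number of untied edges is therefore

$$
Lb^*+\sum_H(w-1)\int_0^L t_H\,dt=Lb^*-2\epsilon\Pi<Lb^* .
$$

Lemma 5 completes the proof. ∎

## 4 Returning to the Cybersecurity Dynamics

### 4.1 Switching the Preventive Parameter

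**Theorem 2.** *Better Rule is undecidable for link switching on connected undirected graphs, and for node switching on strongly connected directed graphs. In each case, an algorithm converts an automaton into an instance with $\iota=1/2$ such that:*

1. *if no word is accepted, every admissible schedule, even a fractional one, costs at least $c(\sigma^*)$;*
2. *if some word is accepted, a periodic Zeno-free schedule costs less than $c(\sigma^*)$ and satisfies (2) strictly.*

*In these instances the dynamics also converges to zero with all firewalls off, as [2] assumes of the low-cost setting.*

*Proof.* **Link switching.** On the graph of Section 3, let $\omega=1/(4n)$ and set

$$
\gamma_{uv}=\omega a_vw_{uv},\qquad \beta_v=\iota+\omega a_vk_v .
$$

These rational numbers lie in $(0,1]$. Since $\sum_u\gamma_{uv}\le1/3<\beta_v$, the dynamics converges with all firewalls off. The substitution $x(\omega t)=e^{\iota t}\zeta(t)$ turns the linear system

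$$
\dot \zeta_v=-\beta_v\zeta_v+\sum_{u\in N_v}g_{uv}\gamma_{uv}\zeta_u \tag{12}
$$

into (3), with the time argument of $g$ rescaled.

For numbers $\lambda_u\in[0,1]$ with sum $\lambda$, we have $\lambda-\lambda^2\le1-\prod_u(1-\lambda_u)\le\lambda$. So the solution of (1), which is positive, solves (12) exactly with

$$
g_{uv}=\theta_v(t)(1-\sigma_{uv}),\qquad \max(0,1-2\|i(t)\|_1)\le\theta_v(t)\le1. \tag{13}
$$

For an admissible schedule $\theta_v\to1$, so the long-run averages of $\sum\sigma_{uv}$ and of $b$ agree. If no word is accepted, Theorem 1(a) gives $c(\sigma)\ge b^*/(2m)$.

Conversely, $i(t)$ is bounded above by the solution of (12) with $g=1-\sigma$ and the same initial state. Theorem 1(b) thus provides an admissible static $\sigma^*$ of cost $b^*/(2m)$, and Theorem 1(c) provides the periodic schedule.

**Node switching.** Use the line digraph. Its nodes are the $2m$ links $(u,v)$, and $(u',u)$ can attack $(u,v)$ for every $u'\in N_u$. It is strongly connected and has no loops. Give node $(u,v)$ the cleaning parameter $\beta_v$ and the preventive parameter $\gamma_{uv}$. The attack parameters into a node again sum to at most $1/3$. The linear system is now

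$$
\dot \zeta_{(u,v)}=-\beta_v\zeta_{(u,v)}+g_{uv}\gamma_{uv}\sum_{u'\in N_u}\zeta_{(u',u)} .
$$

The sums $\zeta_v=\sum_{u\in N_v}\zeta_{(u,v)}$ satisfy (12) exactly, and they have the same total. Node firewalls correspond one-to-one to link firewalls, so costs agree. Applying (13) and the upper comparison on the line digraph gives both statements as before.

Undecidability follows from Lemma 1. ∎

**Corollary 1.** *In both settings of Theorem 2:*

1. *It is undecidable whether some admissible schedule is cheaper than every admissible static schedule. This remains true when the static schedules may be fractional.*
2. *The instances in which $\sigma^*$ is optimal are not recursively enumerable. Hence no sound, algorithmically checkable system of finite certificates covers all of them.*

*Proof.* By (13) and comparison, a static schedule is admissible exactly when the largest real eigenvalue of the matrix of (12), with $g=1-\sigma$, is at most $-\iota$. This condition is semialgebraic. By Tarski's theorem we can decide whether some admissible static schedule, of either kind, costs less than $c(\sigma^*)$. If one does, the automaton accepts a word. Otherwise $\sigma^*$ is the best static schedule, and the question in (1) is Better Rule. An algorithm for (1) would thus contradict Lemma 1.

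The automata that accept some word are recursively enumerable. By Lemma 1 the others are not, which gives (2). ∎

### 4.2 Comparison with the Reactive Parameter

Now keep all firewalls off and switch $\beta_v(t)\in\{\beta_-,\beta_+\}$ on an arbitrary directed graph, as in [2]. The cost is the mean fraction of time spent at $\beta_+$. Let $\Gamma$ have entry $\gamma_{uv}$ in position $(v,u)$, and let $\lambda_1$ denote the largest real eigenvalue. The following uses the averaging argument of [7].

**Proposition 1.** *If $\lambda_1(\Gamma)<\beta_+-\iota$, the infimum of the costs of admissible reactive schedules is the value of the convex program*

$$
\min\Big\{\frac1{|V|}\sum_v\frac{\bar\beta_v-\beta_-}{\beta_+-\beta_-}\ :\ \bar\beta\in[\beta_-,\beta_+]^V,\ \lambda_1(\Gamma-\operatorname{diag}\bar\beta)\le-\iota\Big\}.
$$

*For rational data, it is decidable whether this value is below a given rational number.*

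*Proof.* The constraint is convex [18] and semialgebraic. Take an admissible schedule and $0<\kappa<1$, and choose $t_0$ after which $\theta_v\ge1-\kappa$. Let $\bar\beta_v$ and $\bar y_v$ be the averages of $\beta_v$ and $\ln i_v$ over $[t_0,T]$. Averaging the equation for $\ln i_v$ and applying Jensen's inequality gives

$$
(1-\kappa)\sum_u\gamma_{uv}e^{\bar y_u-\bar y_v}-\bar\beta_v\le-\iota+o(1).
$$

The positive vector $(e^{\bar y_v})$ shows that $\lambda_1((1-\kappa)\Gamma-\operatorname{diag}\bar\beta)\le-\iota+o(1)$. Since $\kappa$ is arbitrary, every limit point of $\bar\beta$ is feasible.

Conversely, move an optimal $\bar\beta$ slightly toward $(\beta_+,\dots,\beta_+)$. By convexity it becomes strictly feasible. By the Lie product formula, sufficiently fast periodic switching with these averages is admissible. ∎

## 5 Conclusion

Whether a better switching rule exists depends sharply on which parameter is switched. For the reactive parameter, the optimal cost is determined by time averages and solves a convex program. For preventive switching with blocking firewalls and heterogeneous parameters, the timing of the switches can carry out a computation, and the question is undecidable.

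Several problems remain open. The savings in our construction can be extremely small, so how hard is it to approximate the optimal cost? Does undecidability persist when a firewall only reduces $\gamma$ by a fixed factor? Does it persist for node-independent parameters, or for node switching on undirected graphs?

## References

1. R. Zheng, W. Lu, S. Xu. Preventive and reactive cyber defense dynamics is globally stable. *IEEE Trans. Netw. Sci. Eng.* 5 (2018).
2. Z. Liu, W. Lu, Y. Lang. An event-based parameter switching method for controlling cybersecurity dynamics. arXiv:2104.13339.
3. V. M. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie, G. J. Pappas. Optimal resource allocation for network protection against spreading processes. *IEEE Trans. Control Netw. Syst.* 1 (2014).
4. P. Van Mieghem et al. Decreasing the spectral radius of a graph by link removals. *Phys. Rev. E* 84 (2011).
5. M. Ogura, V. M. Preciado. Cost-optimal switching protection strategy in adaptive networks. arXiv:1503.07133.
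6. V. L. J. Somers, I. R. Manchester. Sparse resource allocation for spreading processes on temporal-switching networks. arXiv:2302.02079.
7. V. Hutson, W. Shen, G. T. Vickers. Estimates for the principal spectrum point for certain time-dependent parabolic operators. *Proc. Amer. Math. Soc.* 129 (2001).
8. P. Colaneri, R. H. Middleton, Z. Chen, D. Caporale, F. Blanchini. Convexity of the cost functional in an optimal control problem for a class of positive switched systems. *Automatica* 50 (2014).
9. J. N. Tsitsiklis, V. D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate. *Math. Control Signals Systems* 10 (1997).
10. V. D. Blondel, J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.* 41 (2000).
11. L. Daviaud, P. Guillon, G. Merlet. Comparison of max-plus automata and joint spectral radius of tropical matrices. *MFCS* (2017).
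12. Uniform stability of continuous-time switched linear systems is undecidable. arXiv:2612.44214.
13. V. D. Blondel, Y. Nesterov. Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices. *SIAM J. Matrix Anal. Appl.* 31 (2009).
14. Y. Nesterov, V. Yu. Protasov. Optimizing the spectral radius. *SIAM J. Matrix Anal. Appl.* 34 (2013).
15. J. Durand-Lose. Abstract geometrical computation: Turing-computing ability and undecidability. *Computability in Europe* (2005).
16. A. Condon, R. J. Lipton. On the complexity of space bounded interactive proofs. *FOCS* (1989).
17. G. Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035.
18. J. E. Cohen. Convexity of the dominant eigenvalue of an essentially nonnegative matrix. *Proc. Amer. Math. Soc.* 81 (1981).
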